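# Large-Time Viscosity Estimation and Eddy Viscosity for the Stochastic Navier–Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the spectral estimators of Cialenco and Glatt-Holtz for the viscosity $\nu$ of the periodic 2D stochastic Navier–Stokes system measure when finitely many Fourier modes are observed for a long time. The two estimators computable from these modes do not converge to $\nu$. For every $\nu>0$ we find the exact asymptotics of their biases as the spectral cutoff grows. To do so we prove that the quasi-normal closure is asymptotically exact at high wavenumbers, and that Kraichnan's spectral eddy viscosity has a negative plateau and a positive cusp. We also prove a central limit theorem jointly in the cutoff and the observation time.

## 1. Introduction

There are two natural ways to recover the viscosity of a randomly forced fluid from one trajectory. One may resolve ever finer scales on a fixed time interval, or one may keep the resolution fixed and wait. For a linear equation that is diagonal in the Fourier basis, both procedures work. In a nonlinear equation the observed modes exchange energy with the unobserved ones, and an observer who fits a closed model will attribute this exchange to viscosity. The purpose of this paper is to compute what such an observer finds.

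The first procedure is the spectral method of inference for SPDEs; see [8] and the survey [2]. Cialenco and Glatt-Holtz [4] extended it to the 2D Navier–Stokes equations. They introduced three estimators built on the first $N$ modes and proved that all three are consistent as $N\to\infty$. They proved asymptotic normality for the one that also uses the unobserved modes. The general semilinear theory of Pasemann and Stannat [16] gives the other two the rates $N^a$, $a<1/2$, for a first-order nonlinearity in two dimensions.

Less is known about long observation times $T$. The joint limit $N,T\to\infty$ was treated for linear equations in [3]. Nguyen and Shirikyan [15] constructed an estimator for Navier–Stokes flows that is consistent as $T\to\infty$, but it requires the enstrophy of the whole field. It is suggested in [4, Section 4.3] that all three spectral estimators are consistent for fixed $N$ as $T\to\infty$. We will see that this fails for two of them, and that the error obeys an exact law.

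We consider
$$
dU+(\nu AU+B(U))\,dt=A^{-\gamma}dW,\qquad \gamma>1, \tag{1.1}
$$
on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ with normalized Lebesgue measure. Here $A$ is the Stokes operator, $B(U)$ is the Leray projection of $(U\cdot\nabla)U$, and $W$ is a cylindrical Wiener process on the space $H$ of mean-zero, divergence-free $L^2$ fields. Other box sizes and noise amplitudes reduce to this case by scaling. The noise injects energy at the rate
$$
\varepsilon=\tfrac12\sum_{k\in\mathbb Z^2_0}|k|^{-4\gamma},\qquad \mathbb Z^2_0=\mathbb Z^2\setminus\{0\}.
$$
Let $U^K$ be the projection of $U$ onto the $N\sim\pi K^2$ modes with $|k|\le K$. The estimators of [4] depend on a free parameter $\alpha$ and are given by
$$
\begin{aligned}
\tilde\nu_{K,T}&=-\frac{\int_0^T\langle A^{1+2\alpha}U^K,\ dU+B(U)\,dt\rangle}{\int_0^T|A^{1+\alpha}U^K|^2dt},\\
\check\nu_{K,T}&=-\frac{\int_0^T\langle A^{1+2\alpha}U^K,\ dU+B(U^K)\,dt\rangle}{\int_0^T|A^{1+\alpha}U^K|^2dt},\\
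\hat\nu_{K,T}&=-\frac{\int_0^T\langle A^{1+2\alpha}U^K,\ dU\rangle}{\int_0^T|A^{1+\alpha}U^K|^2dt}.
\end{aligned}\tag{1.2}
$$
Only the last two can be computed from $U^K$. The choice $\alpha=\gamma$ corresponds to maximum likelihood.

The large-time error of $\check\nu_{K,T}$ turns out to be a weighted average of
$$
\nu_e(k|K)=\frac{\mathbb E\big[\overline{U_k}\cdot(B(U)-B(U^K))_k\big]}{|k|^2\,\mathbb E|U_k|^2},\qquad |k|\le K, \tag{1.3}
$$
where $U$ is the stationary solution and the subscript denotes a Fourier coefficient. This is the *spectral eddy viscosity* of Kraichnan [10]. Using a closure model, he predicted that in two dimensions it is negative and independent of $k$ for $|k|\ll K$, and that it rises to a positive cusp at $|k|=K$. See [9] for later closure computations and simulations, and [6] for perturbative computations with power-law forcing. Negative eddy viscosities also arise by homogenization around prescribed flows [7], which is a different setting. Rigorous inertial-range flux laws for the stochastic equations are known under hypotheses on the solutions [1]. We know of no earlier proof of the sign or the asymptotics of (1.3).

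For $\alpha=\gamma$ our results read as follows. We write $f\sim g$ when $f/g\to1$.

**Theorem 1.1.** *Let $\nu>0$ and $\alpha=\gamma>1$, and let $U$ be the stationary solution of (1.1).*

*(i) As $T\to\infty$ with $K$ fixed, the estimators (1.2) converge almost surely to constants. The first limit is $\nu$. As $K\to\infty$, the other two satisfy*
$$
\check\nu_{K,\infty}-\nu\sim\frac{\gamma\,\varepsilon}{2\nu^2K^4},\qquad
\hat\nu_{K,\infty}-\nu\sim-\frac{2\gamma^2\varepsilon\log K}{\nu^2K^4}.
$$

*(ii) If $K\to\infty$ and $|k|/K\to x\in[0,1)$, then $\nu^2K^{4\gamma+2}\nu_e(k|K)\to\Psi(x)$. The function $\Psi$ is explicit and continuous, with*
$$
\Psi(0)=-\frac{\pi\gamma}{8(2\gamma+1)},\qquad \lim_{x\uparrow1}\Psi(x)=+\infty .
$$

*(iii) Let $K\to\infty$ and let $T=T_K$ be bounded away from zero. Then $K^2\sqrt T(\check\nu_{K,T}-\nu)$ converges in law to the centered Gaussian of variance $4\nu/\pi$ if and only if $T=o(K^4)$. For $\hat\nu_{K,T}$ the condition is $T=o(K^4/\log^2K)$.*

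No smallness of the Reynolds number is assumed. The large scales may therefore be far from Gaussian, and their law is unknown. The constants in (i) are nevertheless explicit, because the large scales enter only through their mean enstrophy, which the energy balance fixes. In terms of the Kolmogorov wavenumber $K_*=(\varepsilon/\nu^3)^{1/4}$, the relative bias of $\check\nu$ is asymptotic to $\frac\gamma2(K_*/K)^4$.

For constant $T$, part (iii) confirms the asymptotic normality of $\check\nu$ conjectured in [4], in the stationary periodic case. Comparing (i) with (ii) shows that the bias of $\check\nu$ comes from the cusp. This leads to a modified estimator, computed from the same data, with bias $O(K^{-4\gamma-2})$.

The small scales of (1.1) are known to resemble those of the Stokes equation [13]. Coe, Hairer and Tolomeo [5] even proved equivalence of the two invariant measures, using the fact that incompressible transport preserves white noise. We use the same cancellation, in the form (2.8) below. However, (1.3) consists of triple correlations, which vanish for the Gaussian law, and equivalence of measures does not determine their size. Their equations involve fourth moments, and so on without end. We control the whole hierarchy at once, with a weight that measures how far a list of wavevectors is from splitting into opposite pairs. Each use of the hierarchy gains one power of the wavenumber, so finitely many steps suffice and no perturbation series has to converge.

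Section 2 describes the setting and gives the basic estimates. Section 3 derives the results heuristically and states them in full. The proofs are in Section 4.

## 2. Mathematical Setting

Throughout, $\nu>0$ and $\gamma>1$ are fixed. Constants may depend on $\nu$, $\gamma$ and the other fixed parameters, but never on wavevectors, $K$ or $T$ unless indicated. Sums over wavevectors run over $\mathbb Z_0^2$, and $\|\cdot\|_r$ is the norm of $L^r(\Omega)$.

### 2.1. The Equation in Normalized Fourier Variables

Let $\omega=\operatorname{curl}U=\sum\omega_ke^{ik\cdot x}$, and write $p\times q=p_1q_2-p_2q_1$. Then (1.1) becomes
$$
d\omega_k=\Big(-\nu|k|^2\omega_k+\sum_{p+q=k}\frac{q\times p}{|p|^2}\,\omega_p\omega_q\Big)dt+|k|^{1-2\gamma}dW_k, \tag{2.1}
$$
where $W_{-k}=\overline{W_k}$ and $d\langle W_k,W_l\rangle=\mathbf 1_{k+l=0}\,dt$. The variables $z_k=\sqrt{2\nu}\,|k|^{2\gamma}\omega_k$ would have unit stationary variance in the absence of the nonlinearity. They satisfy
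$$
dz_k=(-\nu|k|^2z_k+\mathcal N_k)\,dt+\sqrt{2\nu}\,|k|\,dW_k,\qquad
\mathcal N_k=\frac1{2\sqrt{2\nu}}\sum_{p+q=k}b(p,q)z_pz_q, \tag{2.2}
$$
where
$$
b(p,q)=(q\times p)\Big(\frac1{|p|^2}-\frac1{|q|^2}\Big)\Big(\frac{|p+q|}{|p||q|}\Big)^{2\gamma}. \tag{2.3}
$$
The function $b$ is symmetric, invariant under rotations, and homogeneous of degree $-2\gamma$.

### 2.2. The Stationary Solution and Limit Theorems

Every mode is forced and $\sum|k|^{2-4\gamma}<\infty$. We may therefore use the following facts from [11, Chapters 2 and 3]. There is a unique invariant measure $\mu$ on $H$. The stationary solution satisfies
$$
\mathbb E|\omega|_{L^2}^r<\infty\quad(r<\infty),\qquad \nu\sum_p\mathbb E|\omega_p|^2=\varepsilon. \tag{2.4}
$$
There is $c>0$ such that, for bounded Lipschitz functions $f$ on $H$,
$$
\Big|\mathbb E\big[f(U(t))\mid U(0)=u\big]-\int f\,d\mu\Big|\le Ce^{-ct}(1+|u|^2)\big(\sup|f|+\operatorname{Lip}f\big). \tag{2.5}
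$$
In particular the stationary solution is ergodic. From now on $U$ denotes this solution.

The system (2.2) is invariant in law under $z_k\mapsto z_{-k}=\overline{z_k}$. By uniqueness of $\mu$, all moments of the $z_k$ are real. We put
$$
n_k=\mathbb E|z_k|^2 .
$$
This number is positive, since $z_k$ has a nonzero martingale part.

We also use the martingale central limit theorem [12, Chapter 5]. If $M_j$ are real continuous martingales starting at zero and $\langle M_j\rangle_{T_j}\to1$ in probability, then $M_j(T_j)$ converges in law to a standard Gaussian.

### 2.3. The Nonlinear Term

A *triad* is a triple of nonzero vectors with sum zero, called its *legs*. For a triad we define the symmetric function
$$
\Lambda(p,k,q)=b(p,k)+b(p,q)+b(k,q).
$$
If $p$ is a shortest leg, then $\frac12\le|q|/|k|\le2$.

**Lemma 2.1.** *(i) Let $p$ be a shortest leg of the triad $(p,k,q)$. Put $\eta=|p|/|k|$, and let $\phi$ be the angle from $k$ to $p$. Then, uniformly,*
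$$
b(p,q)=|p|^{-2\gamma}\big(-\eta^{-1}\sin\phi+O(1)\big), \tag{2.6}
$$
$$
b(k,q)=|p|^{-2\gamma}\eta^{4\gamma+2}\big(2\sin\phi\cos\phi+O(\eta)\big), \tag{2.7}
$$
$$
\Lambda(p,k,q)=|p|^{-2\gamma}\big(4\gamma\sin\phi\cos\phi+O(\eta)\big). \tag{2.8}
$$

*(ii) For any triad $(p,k,q)$ whose shortest leg has length $m$,*
$$
|b(p,q)|\le \frac{C|k|}{(|p|\wedge|q|)^{1+2\gamma}},\qquad |b(p,k)+b(p,q)|\le \frac{C|p|}{m^{1+2\gamma}},\qquad |\Lambda|\le \frac C{m^{2\gamma}}. \tag{2.9}
$$

*Proof.* Let $y=|q|^2/|k|^2=1+2\eta\cos\phi+\eta^2\in[\frac14,4]$. Since $q\times k=k\times p=-q\times p$, we have
$$
\begin{aligned}
|p|^{2\gamma}b(p,q)&=-\eta^{-1}\sin\phi\,(1-\eta^2/y)\,y^{-\gamma},\\
|p|^{2\gamma}b(p,k)&=\eta^{-1}\sin\phi\,(1-\eta^2)\,y^{\gamma},\\
|p|^{2\gamma}b(k,q)&=\eta^{4\gamma+1}\sin\phi\,(1-1/y)\,y^{-\gamma}.
\end{aligned}
$$
Part (i) follows by expanding at $y=1$.

The first bound in (2.9) follows from (2.6) if $p$ or $q$ is shortest, and from (2.7) if $k$ is shortest. The third follows from (2.8). If $p$ is shortest, the second follows from (2.7) and (2.8). Otherwise $|p|$ is comparable to the longest leg, and the second bound follows from the first. ∎

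### 2.4. Uniform Moment Bounds

**Lemma 2.2.** *For every $r<\infty$ we have $\sup_k\|z_k\|_r<\infty$.*

*Proof.* Apply variation of constants to (2.1), use stationarity, and let $t\to\infty$. Since $q\times p=k\times p$ when $p+q=k$, this gives
$$
\|\omega_k\|_r\le C_r|k|^{-2\gamma}+\frac1{\nu|k|}\Big\|\sum_{p+q=k}|p|^{-1}|\omega_p||\omega_q|\Big\|_r .
$$
By the Cauchy–Schwarz inequality and (2.4), $\|\omega_k\|_r\le C_r|k|^{-1}$ for all $r$.

Suppose that $\|\omega_k\|_r\le C_r|k|^{-s}$ for all $r$ and some $s\ge1$. For $p+q=k$ we have
$$
|p|^{-1-s}|q|^{-s}\le C|k|^{1/2-s}(|p|\wedge|q|)^{-5/2}.
$$
By Hölder's inequality, $s$ can then be replaced by $(s+\frac12)\wedge2\gamma$. After finitely many steps we reach $s=2\gamma$. ∎

By (2.9) and Lemma 2.2, the series defining $\mathcal N_k$ converges absolutely in every $L^r(\Omega)$. This justifies the rearrangements made below.

## 3. The Large-Time Limits: Heuristics and the Main Results

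Put $\delta=\alpha-\gamma$. For $0<\theta\le1$ define
$$
\check\nu^{\,\theta}_{K,T}=-\frac{\int_0^T\langle A^{1+2\alpha}U^{\theta K},\ dU+B(U^K)\,dt\rangle}{\int_0^T|A^{1+\alpha}U^{\theta K}|^2dt}.
$$
This estimator depends only on $U^K$, and $\check\nu^{\,1}=\check\nu$. The idea of keeping additional modes in the nonlinear term appears in [2, Remark 2.1(vi)].

Let $L=\theta K\ge 1$, with $\theta=1$ for the estimators (1.2). Let $\mathcal N^K_k$ be the part of $\mathcal N_k$ in which $|p|\vee|q|>K$. Substituting (2.2) shows that each estimator has the form
$$
\nu_{K,T}=\nu-\frac{M(T)+\int_0^TF\,dt}{\int_0^TD\,dt}, \tag{3.1}
$$
where
$$
D=\sum_{|k|\le L}|k|^{4\delta+2}|z_k|^2,\qquad M(T)=\sqrt{2\nu}\sum_{|k|\le L}|k|^{4\delta+1}\int_0^Tz_{-k}\,dW_k .
$$
For $\tilde\nu$, $\check\nu^{\,\theta}$ and $\hat\nu$ respectively, $F$ equals
$$
0,\qquad \check F=\sum_{|k|\le L}|k|^{4\delta}z_{-k}\mathcal N_k^K,\qquad \hat F=\sum_{|k|\le K}|k|^{4\delta}z_{-k}\mathcal N_k .
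$$
By the ergodic theorem $\langle M\rangle_T/T$ converges, so $M(T)/T\to0$ almost surely. Therefore
$$
\lim_{T\to\infty}\nu_{K,T}=\nu_{K,\infty}:=\nu-\frac{\mathbb EF}{\mathbb ED}\qquad\text{a.s.} \tag{3.2}
$$

Now $b$ is symmetric and vanishes when $|p|=|q|$. Writing $p=-k-q$, we can thus express (1.3) as
$$
|k|^2n_k\,\nu_e(k|K)=-\mathbb E[z_{-k}\mathcal N_k^K]=-\frac1{\sqrt{2\nu}}\sum_{q:\ |q|>K\vee|p|}b(p,q)\,\mathbb E[z_pz_kz_q]. \tag{3.3}
$$
In particular,
$$
\check\nu^{\,\theta}_{K,\infty}-\nu=\frac{\sum_{|k|\le L}|k|^{4\delta+2}n_k\,\nu_e(k|K)}{\sum_{|k|\le L}|k|^{4\delta+2}n_k}. \tag{3.4}
$$

So far everything is exact. To guess the triple correlations, note that for a triad stationarity gives
$$
\nu(|p|^2+|k|^2+|q|^2)\,\mathbb E[z_pz_kz_q]=\mathbb E[\mathcal N_pz_kz_q+z_p\mathcal N_kz_q+z_pz_k\mathcal N_q].
$$
The quasi-normal hypothesis [14] evaluates the fourth moments on the right as if the field were Gaussian. The right side then becomes
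$$
(2\nu)^{-1/2}\big(b(k,q)n_kn_q+b(p,q)n_pn_q+b(p,k)n_pn_k\big). \tag{3.5}
$$
Our first theorem justifies this step. It holds whether the shortest leg is a large scale of the flow or is comparable to the other two.

**Theorem 3.1.** *We have $n_k=1+O(|k|^{-2})$. Uniformly over triads in $\mathbb Z_0^2$ with shortest leg $p$,*
$$
\mathbb E[z_pz_kz_q]=\frac{n_p\,\Lambda(p,k,q)+O(|k|^{-1}|p|^{-2\gamma})}{\sqrt{2\nu^3}\,(|p|^2+|k|^2+|q|^2)}. \tag{3.6}
$$

By Lemma 2.1, the bracket in (3.5) agrees with $n_p\Lambda$ up to the error allowed in (3.6).

To describe the eddy viscosity, let $\xi,q\in\mathbb R^2$ with $0<|\xi|<1$, put $p=-\xi-q$, and set
$$
G(\xi,q)=-\frac{b(p,q)\,\Lambda(p,\xi,q)}{2|\xi|^2(|p|^2+|\xi|^2+|q|^2)}\,\mathbf 1_{|q|>1\vee|p|},\qquad
\Psi(|\xi|)=\int_{\mathbb R^2}G(\xi,q)\,dq .
$$
The integral depends only on $|\xi|$ by rotation invariance. We also set
$$
\Psi(0)=-\frac{\pi\gamma}{8(2\gamma+1)},\qquad \kappa=\frac{\pi\gamma\varepsilon}{4\nu^2}.
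$$

**Theorem 3.2.** *(i) The function $\Psi$ is continuous on $[0,1)$. For every $\theta<1$,*
$$
\lim_{K\to\infty}\ \sup_{|k|\le\theta K}\big|\nu^2K^{4\gamma+2}\nu_e(k|K)-\Psi(|k|/K)\big|=0 .
$$

*(ii) As $x\uparrow1$,*
$$
\Psi(x)\sim(1-x)^{1-4\gamma}\,\frac{\gamma}{4\gamma-1}\int_{-\pi/2}^{\pi/2}\sin^2\phi\,\cos^{4\gamma}\phi\,d\phi .
$$

*(iii) For every $a\ge-4\gamma$, as $K\to\infty$,*
$$
\sum_{|k|\le K}|k|^{a+2}n_k\,\nu_e(k|K)\sim\kappa K^a. \tag{3.7}
$$
*In particular, the mean enstrophy flux through the cutoff satisfies*
$$
\Pi(K):=\mathbb E\langle\operatorname{curl}U^K,\ U\cdot\nabla\omega\rangle\sim\frac{\pi\gamma\varepsilon}{8\nu^3}\,K^{-4\gamma}. \tag{3.8}
$$

The statistical consequences hold in the same ranges of $\alpha$ as the results of [4].

**Theorem 3.3.** *(i) Let $\delta>-1$. Then $\tilde\nu_{K,\infty}=\nu$, and as $K\to\infty$,*
$$
\check\nu_{K,\infty}-\nu\sim\frac{\gamma(\delta+1)\varepsilon}{2\nu^2K^4},\qquad
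\hat\nu_{K,\infty}-\nu\sim-\frac{\gamma^2\varepsilon}{2\nu^2K^4}\times
\begin{cases}(\delta+1)/\delta,&\delta>0,\\ 4\log K,&\delta=0.\end{cases}
$$
*For $-1<\delta<0$, the quantity $K^{4\delta+4}(\hat\nu_{K,\infty}-\nu)$ has a finite limit, which is nonzero for all but finitely many $\delta$. For $\theta<1$,*
$$
\lim_{K\to\infty}\nu^2K^{4\gamma+2}\big(\check\nu^{\,\theta}_{K,\infty}-\nu\big)=4(\delta+1)\int_0^1y^{4\delta+3}\,\Psi(\theta y)\,dy. \tag{3.9}
$$

*(ii) Let $\delta>-\frac12$, $K\to\infty$, and $T=T_K\ge T_0>0$, with no upper bound on $T_K$. For each of the estimators,*
$$
(\theta K)^2\sqrt T\,(\nu_{K,T}-\nu_{K,\infty}) \tag{3.10}
$$
*converges in law to the centered Gaussian of variance $\dfrac{4\nu(\delta+1)^2}{\pi(2\delta+1)}$.*

One may replace $\nu_{K,\infty}$ by $\nu$ in (3.10) exactly when $K^2\sqrt T(\nu_{K,\infty}-\nu)\to0$. Hence Theorem 1.1 follows from (3.2) and Theorems 3.2 and 3.3. For $\check\nu^{\,\theta}$ with $\theta<1$, the replacement is allowed whenever $T=o(K^{8\gamma})$. The price is a factor $\theta^{-4}$ in the variance, which can be taken as close to one as desired.

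## 4. Proofs of the Main Theorems

We first bound Wick moments of all orders and deduce Theorem 3.1. We then sum the triple correlations to obtain the eddy viscosity and the biases. The last subsection treats the fluctuations.

### 4.1. Decay of the Wick Moments

For a list $\mathbf k=(k_1,\dots,k_n)$ in $\mathbb Z_0^2$, with repetitions allowed, put $|\mathbf k|^2=\sum|k_i|^2$. We write $\mathbf k\setminus i$ for the list with its $i$th entry deleted. Define
$$
Z_{\mathbf k}=\partial_{t_1}\cdots\partial_{t_n}\mathcal E\,\big|_{t=0},\qquad
\mathcal E=\exp\Big(\sum_it_iz_{k_i}-\frac12\sum_{i,j}t_it_j\mathbf 1_{k_i+k_j=0}\Big),
$$
and let $h(\mathbf k)=\mathbb EZ_{\mathbf k}$. These are Wick products for the Stokes covariance, averaged under the Navier–Stokes law. We have $h(\emptyset)=1$ and $h(k,-k)=n_k-1$. For a triad, $Z_{(p,k,q)}=z_pz_kz_q$. Differentiating $\mathcal E$ gives
$$
z_pZ_{\mathbf k}=Z_{(p,\mathbf k)}+\sum_j\mathbf 1_{p+k_j=0}\,Z_{\mathbf k\setminus j}. \tag{4.1}
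$$
In Itô's formula for $\mathcal E$, the linear drift and the Itô correction add up to $-\nu\sum|k_i|^2t_i\partial_{t_i}\mathcal E$. Hence
$$
dZ_{\mathbf k}=\Big(-\nu|\mathbf k|^2Z_{\mathbf k}+\sum_i\mathcal N_{k_i}Z_{\mathbf k\setminus i}\Big)dt+\sqrt{2\nu}\sum_i|k_i|Z_{\mathbf k\setminus i}\,dW_{k_i}. \tag{4.2}
$$

Take expectations, and apply (4.1) twice to each product $z_pz_qZ_{\mathbf k\setminus i}$. The factors $z_p$ and $z_q$ do not contract with each other, because $p+q=k_i\neq0$. Sorting the terms by the number of contractions, we obtain
$$
\sqrt{2\nu^3}\,|\mathbf k|^2h(\mathbf k)=S_0+S_1+S_2, \tag{4.3}
$$
where
$$
\begin{aligned}
S_0&=\frac12\sum_i\sum_{p+q=k_i}b(p,q)\,h(p,q,\mathbf k\setminus i),\\
S_1&=\sum_{\substack{i<j\\ k_i+k_j\ne0}}\big[b(-k_i-k_j,k_i)+b(-k_i-k_j,k_j)\big]\,h(k_i+k_j,\mathbf k\setminus\{i,j\}),\\
S_2&=\sum_{\substack{i<j<l\\ k_i+k_j+k_l=0}}\Lambda(k_i,k_j,k_l)\,h(\mathbf k\setminus\{i,j,l\}).
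\end{aligned}
$$

The weight adapted to this hierarchy is
$$
\rho(\mathbf k)=1+\min_{\mathcal P}\sum_{I\in\mathcal P}\Big|\sum_{i\in I}k_i\Big|,\qquad\rho(\emptyset)=1,
$$
where $\mathcal P$ runs over the partitions of $\{1,\dots,n\}$ into blocks of size one or two. Clearly $\rho(\mathbf k)\le1+\sqrt n\,|\mathbf k|$. For a triad, $\rho$ is at least the length of the shortest leg, since every such partition of three indices has a singleton.

**Lemma 4.1.** *(i) Suppose that $\mathbf k'$ is obtained from $\mathbf k$ by replacing two entries $u,v$ by $u+v\neq 0$, or by deleting three entries $u,v,-u-v$. Put $m=|u|\wedge|v|\wedge|u+v|$. Then $\rho(\mathbf k)\le3m\,\rho(\mathbf k')$.*

*(ii) For $0\le s\le2\gamma$ and each $i$,*
$$
\sum_{p+q=k_i}(|p|\wedge|q|)^{-2\gamma}\rho(p,q,\mathbf k\setminus i)^{-s}\le C_n\,\rho(\mathbf k)^{-s}.
$$

*Proof.* Extend $\rho$ to lists with zero entries. It is $1$-Lipschitz in each entry and is unchanged when a zero entry is deleted. Comparing $(u,v)$ with $(0,u+v)$ and with $(u+v,0)$ gives, for any list $\mathbf l$,
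$$
|\rho(u,v,\mathbf l)-\rho(u+v,\mathbf l)|\le2(|u|\wedge|v|). \tag{4.4}
$$
Putting $u$ and $v$ in one block gives
$$
\rho(u,v,\mathbf l)\le\rho(\mathbf l)+|u+v|\le\rho(u+v,\mathbf l)+2|u+v|.
$$
Finally, a triad can be partitioned at cost $2m$ by pairing its two longer legs. In both cases of (i) we therefore have $\rho(\mathbf k)\le\rho(\mathbf k')+2m\le3m\rho(\mathbf k')$.

For (ii), write $\rho=\rho(\mathbf k)$ and $\rho'=\rho(p,q,\mathbf k\setminus i)$. The terms with $\rho'\ge\rho/2$ contribute at most $C\rho^{-s}$, because $2\gamma>2$.

Suppose that $\rho'<\rho/2$. Then $|p|\wedge|q|>\rho/4$ by (4.4). An optimal partition for $\rho'$ does not pair $p$ with $q$, since that would give $\rho\le\rho'$. So $p$ is a singleton or is paired with some $k_j$, and
$$
\rho'\ge1+\operatorname{dist}(p,J),\qquad J=\{0,-k_1,\dots,-k_n\}.
$$
As $\rho'\le\rho$ and $s\le2\gamma$, the term under consideration is at most
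$$
4^{2\gamma}\rho^{-2\gamma}(\rho')^{-s}\le4^{2\gamma}\rho^{-s}(\rho')^{-2\gamma}\le4^{2\gamma}\rho^{-s}\big(1+\operatorname{dist}(p,J)\big)^{-2\gamma}.
$$
Summing over $p$ proves (ii). ∎

**Proposition 4.2.** *For every $n\ge1$ and every $\mathbf k\in(\mathbb Z^2_0)^n$,*
$$
|h(\mathbf k)|\le C_n|\mathbf k|^{-2}\rho(\mathbf k)^{-2\gamma}.
$$

*Proof.* Let $P(a,s)$ be the statement that for every $n\ge1$ there is $C_n$ such that $|h(\mathbf k)|\le C_n|\mathbf k|^{-a}\rho(\mathbf k)^{-s}$ for all lists of length $n$. Lemma 2.2 gives $P(0,0)$. We claim that
$$
P(a,s)\Longrightarrow P(a+1,s)\qquad\text{for }a\in\{0,1\},\quad 0\le s\le2\gamma. \tag{4.5}
$$

Assume $P(a,s)$. Every list in $S_0$ has norm at least $|\mathbf k|/\sqrt2$. The first bound in (2.9) and Lemma 4.1(ii) give
$$
|S_0|\le C_n|\mathbf k|^{1-a}\rho(\mathbf k)^{-s}. \tag{4.6}
$$
This step is valid for every $a\ge0$.

The list $\mathbf k'$ in a term of $S_1$ contains the entry $k_i+k_j$. By the second bound in (2.9) and Lemma 4.1(i), that term is at most
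$$
C_n|k_i+k_j|^{1-a}m^{-2\gamma}\rho(\mathbf k')^{-s}\le C_n|\mathbf k|^{1-a}\rho(\mathbf k)^{-s},
$$
where we used $a\le1$ and $s\le2\gamma$. Similarly, by the third bound in (2.9), each term of $S_2$ is at most
$$
C_nm^{-2\gamma}\rho(\mathbf k')^{-s}\le C_n\rho(\mathbf k)^{-s}.
$$
This includes the case $\mathbf k'=\emptyset$. Dividing (4.3) by $|\mathbf k|^2$ proves (4.5).

Since $\rho(\mathbf k)\le C_n|\mathbf k|$, the statement $P(1,s)$ implies $P(0,(s+1)\wedge2\gamma)$. Finitely many applications of (4.5) therefore give $P(0,2\gamma)$, and two more give $P(2,2\gamma)$. ∎

*Proof of Theorem 3.1.* The estimate for $n_k$ is Proposition 4.2 for $\mathbf k=(k,-k)$.

Now apply (4.3) to a triad $(p,k,q)$ with shortest leg $p$. By (4.6) with $a=2$ and $s=2\gamma$, we have $S_0=O(|k|^{-1}|p|^{-2\gamma})$. Also $S_2=\Lambda$.

The sum $S_1$ has three terms. Two of them contain the factor $n_k-1$ or $n_q-1$, and are $O(|k|^{-1}|p|^{-1-2\gamma})$ by (2.9). By (2.7), the third is
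$$
\big(\Lambda-b(k,q)\big)(n_p-1)=\Lambda\,(n_p-1)+O(|k|^{-2}|p|^{-2\gamma}).
$$
Adding these contributions gives (3.6). ∎

We will use two consequences of Theorem 3.1. First, $0<\inf n_k\le\sup n_k<\infty$. Second, for a triad with shortest leg $p$,
$$
|\mathbb E[z_pz_kz_q]|\le C|k|^{-2}|p|^{-2\gamma}. \tag{4.7}
$$

### 4.2. The Plateau and the Cusp

*Proof of Theorem 3.2(i).* Let $|k|\le\theta K$. Every triad in (3.3) satisfies $(1-\theta)|q|\le|p|<|q|$. From (2.3) and (2.9) we get
$$
|b(p,q)|\le C|k|^{2+2\gamma}|q|^{-2-4\gamma},\qquad|\Lambda|\le C|k|^{-2\gamma}. \tag{4.8}
$$
For these triads the numerator in (3.6) equals $n_k\Lambda+O(|q|^{-1}|k|^{-2\gamma})$. This is immediate if $k$ is a shortest leg. Otherwise all three legs are comparable, and $n_p-n_k=O(|q|^{-2})$.

Insert this into (3.3) and divide by $|k|^2n_k$. The errors add up to at most $C\sum_{|q|>K}|q|^{-5-4\gamma}$. By homogeneity,
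$$
\nu^2K^{4\gamma+2}\nu_e(k|K)=K^{-2}\sum_qG(k/K,q/K)+O(K^{-1}). \tag{4.9}
$$
The bounds (4.8) hold for real vectors as well, so
$$
|G(\xi,q)|\le C|q|^{-4-4\gamma}\mathbf 1_{|q|>1}\qquad\text{for }0<|\xi|\le\theta. \tag{4.10}
$$

Suppose that $|\xi_j|\to x\in[0,\theta]$, $\xi_j/|\xi_j|\to e$ and $q_j\to q$, with $q$ outside a null set depending only on $x$ and $e$. If $x>0$, then $G(\xi_j,q_j)\to G(xe,q)$. If $x=0$, then (2.7) and (2.8), applied with $\xi_j$ as the shortest leg, give
$$
G(\xi_j,q_j)\to-2\gamma\sin^2\phi\,\cos^2\phi\,|q|^{-4-4\gamma}\,\mathbf 1_{|q|>1,\ q\cdot e<0},
$$
where $\phi$ is the angle from $q$ to $e$. The integral of this limit is
$$
-2\gamma\cdot\frac\pi8\cdot\frac1{4\gamma+2}=\Psi(0).
$$
By (4.10) and dominated convergence, $\Psi$ is continuous on $[0,\theta]$.

The sum in (4.9) is the integral of the step function $q\mapsto G(k/K,\lfloor Kq\rfloor/K)$. By the same argument it tends to $\Psi(x)$ along any sequence with $K\to\infty$, $|k|/K\to x$ and $k/|k|\to e$. Uniform convergence follows by compactness. ∎

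*Proof of Theorem 3.2(ii).* Take $\xi=(x,0)$ with $x\ge\frac12$, and use $p$ as the integration variable. On the support of $G$ we have $|p|\geq1-x$, and Lemma 2.1 gives $|G|\le C|p|^{-1-4\gamma}$.

Substitute $p=(1-x)v$. The condition $|q|>1$ becomes $2xv_1+(1-x)|v|^2>1+x$. By (2.6) and (2.8), for almost every $v$,
$$
(1-x)^{1+4\gamma}G\to\gamma\sin^2\phi\,\cos\phi\,|v|^{-1-4\gamma}\,\mathbf 1_{v_1>1}\qquad\text{as }x\uparrow1,
$$
where $\phi$ is the argument of $v$. The function $C|v|^{-1-4\gamma}\mathbf 1_{|v|\geq1}$ is an integrable majorant. Integrating the limit in polar coordinates gives the stated constant. ∎

### 4.3. The Transfer Through the Cutoff and the Biases

The sum (3.7) is dominated by pairs of modes on opposite sides of the circle $|k|=K$, coupled by a large-scale mode $p$. We need the following count.

**Lemma 4.3.** *For $p\in\mathbb Z^2_0$ and $K\ge1$, let $\Gamma_K(p)=\{k\in\mathbb Z^2:|k|\le K<|k+p|\}$. Then $\#\Gamma_K(p)\le3K|p|$. If $\phi$ is the angle from $k$ to $p$, then for fixed $p$,*
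$$
\lim_{K\to\infty}\frac1{K|p|}\sum_{k\in\Gamma_K(p)}\sin^2\phi\,\cos\phi=\frac\pi8 .
$$

*Proof.* Let $g=\gcd(p_1,p_2)\le|p|$. The function $k\mapsto k\times p$ is constant on the cosets $k+\mathbb Zp$, and it takes each value $jg$, $j\in\mathbb Z$, on exactly $g$ of them. By convexity, a coset that meets the disc $|k|\le K$ contains exactly one point of $\Gamma_K(p)$. Such a coset has $|jg|\le K|p|$, which gives the upper bound. Conversely, every coset with $|jg|\le(K-|p|)|p|$ meets the disc.

Fix $p$. On $\Gamma_K(p)$ we have $|k|=K+O(1)$ and $\cos\phi>-|p|/(2|k|)$. Hence
$$
\sin\phi=\frac{jg}{K|p|}+O(K^{-1}),\qquad\cos\phi=\sqrt{1-\sin^2\phi}+O(K^{-1}).
$$
Up to $o(1)$, the expression in the lemma is therefore a Riemann sum of mesh $g/(K|p|)$ for $\int_{-1}^1y^2\sqrt{1-y^2}\,dy=\pi/8$. ∎

*Proof of Theorem 3.2(iii).* Multiply (3.3) by $|k|^a$ and sum over $|k|\le K$.

In the terms with $|p|>|k|$ the shortest leg is $k$. By (2.7) and (4.7), their total is at most
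$$
C\sum_{|k|\le K}|k|^{a+2}\sum_{|q|>K}|q|^{-4-4\gamma}\le CK^{a-2}\sum_k|k|^{2-4\gamma}=O(K^{a-2}),
$$
where we used $a+4\gamma\ge0$.

In the remaining terms $p$ is a shortest leg, $k\in\Gamma_K(p)$, and $|k|>K/2$. By (2.9) and (4.7), each term is at most $CK^{a-1}|p|^{-1-4\gamma}$. By Lemma 4.3, the terms with a given $p$ therefore total at most $CK^a|p|^{-4\gamma}$. This bound is summable in $p$, so we may take the limit for each $p$ separately.

Fix $p$, and recall that $\mathbb E|\omega_p|^2=n_p|p|^{-4\gamma}/(2\nu)$. By (2.6), (2.8) and (3.6), uniformly over $k\in\Gamma_K(p)$,
$$
-\frac{|k|^a}{\sqrt{2\nu}}\,b(p,q)\,\mathbb E[z_pz_kz_q]
=K^a\,\frac{2\gamma\,\mathbb E|\omega_p|^2}{\nu K|p|}\big(\sin^2\phi\,\cos\phi+O_p(K^{-1})\big).
$$
For large $K$, every $k\in\Gamma_K(p)$ satisfies $|k|\ge|p|$. Lemma 4.3 and the energy balance (2.4) now give
$$
\lim_{K\to\infty}K^{-a}\sum_{|k|\le K}|k|^{a+2}n_k\,\nu_e(k|K)=\frac{\pi\gamma}{4\nu}\sum_p\mathbb E|\omega_p|^2=\kappa .
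$$
This proves (3.7).

Finally,
$$
2\nu\,\Pi(K)=-\sum_{|k|\le K}|k|^{-4\gamma}\,\mathbb E[z_{-k}\mathcal N_k]. \tag{4.11}
$$
Since $\langle\operatorname{curl}U^K,\,U^K\cdot\nabla\operatorname{curl}U^K\rangle=0$, we may replace $\mathcal N_k$ by $\mathcal N_k^K$ in this sum. Thus (3.8) is the case $a=-4\gamma$ of (3.7). ∎

*Proof of Theorem 3.3(i).* Since $n_k\to1$ and $\delta>-1$,
$$
\mathbb ED\sim\frac{\pi L^{4\delta+4}}{2(\delta+1)}. \tag{4.12}
$$
The assertion about $\tilde\nu$ is (3.2) with $F=0$. The formula for $\check\nu$ follows from (3.4), (4.12), and (3.7) with $a=4\delta$.

For $\theta<1$, consider the distribution of $|k|/L$ under the normalized weights in (3.4). By (4.12) it converges weakly to $4(\delta+1)y^{4\delta+3}dy$ on $[0,1]$. Theorem 3.2(i) then gives (3.9).

For $\hat\nu$, summation by parts and (4.11) give
$$
\mathbb E\hat F=-2\nu K^{4\alpha}\Pi(K)+8\nu\alpha\int_1^Kr^{4\alpha-1}\Pi(r)\,dr,
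$$
and $2\nu\Pi(r)\sim\kappa r^{-4\gamma}$ by (3.8). If $\delta>0$, it follows that
$$
\mathbb E\hat F\sim\kappa\Big(\frac\alpha\delta-1\Big)K^{4\delta}=\frac{\kappa\gamma}\delta K^{4\delta}.
$$
If $\delta=0$, then $\mathbb E\hat F\sim4\gamma\kappa\log K$. If $\delta<0$, then $\mathbb E\hat F$ converges to
$$
8\nu\alpha\int_1^\infty r^{4\alpha-1}\Pi(r)\,dr .
$$
This function of $\alpha$ is analytic on $(-\infty,\gamma)$ and tends to $+\infty$ as $\alpha\uparrow\gamma$. It therefore has finitely many zeros in $[\gamma-1,\gamma)$. In all three cases the result follows from (3.2) and (4.12). ∎

### 4.4. Joint Asymptotic Normality

For a square-integrable function $X$ of the state, put
$$
[X]=\sup_{T\ge T_0}\frac1{\sqrt T}\Big\|\int_0^T\big(X(U(t))-\mathbb EX\big)\,dt\Big\|_2 .
$$
This quantity is subadditive, also over series that converge in $L^2(\Omega)$.

**Lemma 4.4.** *If $\mathbf k$ is a triad or a pair $(k,-k)$, then $[Z_{\mathbf k}]\le C|\mathbf k|^{-1/2}$.*

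*Proof.* We first give a rough bound for an arbitrary monomial $X=z_{l_1}\cdots z_{l_n}$. For $R\ge1$, let $X^R$ be obtained by projecting each factor onto the closed disc of radius $R$ in $\mathbb C$. Lemma 2.2 gives $\|X-X^R\|_2\le C_n/R$. As a function on $H$, $X^R$ has supremum and Lipschitz constant at most $C_nR^n|\mathbf l|^{2\gamma+1}$. By (2.5) and the Markov property,
$$
\big|\operatorname{Cov}\big(X(U(t)),X(U(0))\big)\big|\le C_n\big(R^{-1}+R^n|\mathbf l|^{2\gamma+1}e^{-ct}\big).
$$
The covariance is also bounded by $C_n$. Taking $R=e^{ct/(n+1)}$ and integrating in $t$, we get
$$
[X]^2\le C_n\int_0^\infty\big(1\wedge|\mathbf l|^{2\gamma+1}e^{-ct/(n+1)}\big)\,dt\le C_n\log(2|\mathbf l|)\le C_n|\mathbf l| .
$$

For $\mathbf k$ as in the lemma, each $Z_{\mathbf k\setminus i}$ is a monomial. Writing $m=|p|\wedge|q|$ and using (2.9), we find
$$
[\mathcal N_{k_i}Z_{\mathbf k\setminus i}]\le C\sum_{p+q=k_i}|k_i|\,m^{-1-2\gamma}(|\mathbf k|+m)^{1/2}\le C|\mathbf k|^{3/2}.
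$$
Now integrate (4.2) over $[0,T]$ and subtract the mean. The endpoint terms are bounded in $L^2(\Omega)$, and the martingale has norm at most $C|\mathbf k|\sqrt T$. Hence $\nu|\mathbf k|^2[Z_{\mathbf k}]\le C(1+|\mathbf k|+|\mathbf k|^{3/2})$. ∎

**Proposition 4.5.** *If $\delta>-\frac12$, then $[\hat F]+[\check F]=o(K^{4\delta+2})$.*

*Proof.* Put $w_k=|k|^{4\delta}\mathbf 1_{|k|\le L}$, and group the terms of $F$ by unordered triads. Collinear triads contribute nothing. In $\sqrt{2\nu}\,\hat F$, the coefficient of $z_pz_kz_q$ is
$$
w_p\,b(k,q)+w_k\big(b(p,q)+b(p,k)\big)+(w_q-w_k)\,b(p,k). \tag{4.13}
$$
In $\sqrt{2\nu}\,\check F$, the coefficient is (4.13) if some leg is longer than $K$, and zero otherwise. By Lemma 4.4, it suffices to sum the absolute values of the three terms in (4.13), multiplied by $|k|^{-1/2}$, over triads with $|p|\le|k|\le|q|$. Put
$$
\Sigma=\sum_{|k|\le K}|k|^{4\delta-1/2}.
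$$

By (2.7) and $\gamma>1$, the first term contributes at most
$$
C\sum_{|p|\le K}|p|^{4\delta+2+2\gamma}\sum_{|k|\ge|p|}|k|^{-5/2-4\gamma}\le C\sum_{|p|\le K}|p|^{4\delta+3/2-2\gamma}\le C\Sigma .
$$
The second term is at most $Cw_k|p|^{-2\gamma}$ by (2.9), so it also contributes at most $C\Sigma$.

If $|q|\le L$, then $|w_q-w_k|\le Cw_k|p|/|k|$, and the third term obeys the same bound as the second. If $|k|>L$, the third term vanishes. In the remaining case $k\in\Gamma_L(p)$ and $|k|>L/2$. By Lemma 4.3, these triads contribute at most
$$
C\sum_pL|p|\cdot L^{4\delta+1/2}|p|^{-1-2\gamma}\le CK^{4\delta+3/2}.
$$
Since $4\delta+2>0$, we have $\Sigma=o(K^{4\delta+2})$, and the proposition follows. ∎

*Proof of Theorem 3.3(ii).* By (3.1) and (3.2),
$$
\nu_{K,T}-\nu_{K,\infty}=-\frac{M(T)+\int_0^TY\,dt}{\int_0^TD\,dt},\qquad Y=F+(\nu_{K,\infty}-\nu)D,
$$
and $\mathbb EY=0$.

Lemma 4.4 gives $[D]\le CK^{4\delta+7/2}=o(\mathbb ED)$. Hence $\int_0^TD\,dt/(T\,\mathbb ED)\to1$ in probability.

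For $\delta>-\frac12$, part (i) gives $\nu_{K,\infty}-\nu=O(K^{-2})$ for each estimator. Together with Proposition 4.5 this yields $[Y]=o(K^{4\delta+2})$, so
$$
\frac1{\sqrt T\,L^{4\delta+2}}\int_0^TY\,dt\to0\qquad\text{in }L^2(\Omega).
$$

Finally, $\langle M\rangle_T=\int_0^TQ\,dt$ with $Q=2\nu\sum_{|k|\le L}|k|^{8\delta+2}|z_k|^2$. Since $8\delta+4>0$,
$$
\mathbb EQ\sim\frac{\pi\nu L^{8\delta+4}}{2\delta+1},\qquad[Q]\le C\sum_{|k|\le L}|k|^{8\delta+3/2}=o(\mathbb EQ).
$$
By the martingale central limit theorem, $M(T)/(\sqrt T\,L^{4\delta+2})$ converges in law to the centered Gaussian of variance $\pi\nu/(2\delta+1)$. Slutsky's lemma and (4.12) give the limit of (3.10). ∎

**Remark 4.6.** It was expected in [4] that $\check\nu$ would converge faster than $\hat\nu$. For constant $T$, Theorem 3.3 gives them the same rate and the same limit law. For $\alpha\ge\gamma$ their large-time biases have opposite signs. When $\alpha=\gamma$, the bias of $\check\nu$ is asymptotically smaller in magnitude by the factor $4\gamma\log K$. When $\alpha>2\gamma$, the simpler estimator $\hat\nu$ has the smaller bias.

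**Remark 4.7.** All limits above are taken with $\nu$ fixed, so the cutoff eventually lies in the dissipation range. The mode $k$ in (1.3) may be any large scale, including the gravest one. We make no claim about a cutoff inside an inertial range as $\nu\to0$. The proofs use the Fourier structure of the torus and do not cover the no-slip case of [4].

## References

[1] J. Bedrossian, M. Coti Zelati, S. Punshon-Smith, F. Weber, *Sufficient conditions for dual cascade flux laws in the stochastic 2d Navier–Stokes equations*, arXiv:1905.03299.

[2] I. Cialenco, *Statistical inference for SPDEs: an overview*, Stat. Inference Stoch. Process. 21 (2018); arXiv:1712.05445.

[3] I. Cialenco, F. Delgado-Vences, H.-J. Kim, *Drift estimation for discretely sampled SPDEs*, Stoch. Partial Differ. Equ. Anal. Comput. 8 (2020).

[4] I. Cialenco, N. Glatt-Holtz, *Parameter estimation for the stochastically perturbed Navier–Stokes equations*, Stochastic Process. Appl. 121 (2011); arXiv:1006.1952.

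[5] J. Coe, M. Hairer, L. Tolomeo, *Quasi-Gaussianity of the 2D stochastic Navier–Stokes equations*, arXiv:2510.13460.

[6] D. Forster, D. R. Nelson, M. J. Stephen, *Large-distance and long-time properties of a randomly stirred fluid*, Phys. Rev. A 16 (1977).

[7] S. Gama, M. Vergassola, U. Frisch, *Negative eddy viscosity in isotropically forced two-dimensional flow: linear and nonlinear dynamics*, J. Fluid Mech. 260 (1994).

[8] M. Huebner, B. L. Rozovskii, *On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's*, Probab. Theory Related Fields 103 (1995).

[9] T. Iwayama, S. Murakami, T. Watanabe, *Anomalous eddy viscosity for two-dimensional turbulence*, Phys. Fluids 27 (2015), 045104.

[10] R. H. Kraichnan, *Eddy viscosity in two and three dimensions*, J. Atmos. Sci. 33 (1976), 1521–1536.

[11] S. Kuksin, A. Shirikyan, *Mathematics of Two-Dimensional Turbulence*, Cambridge University Press, 2012.

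[12] R. Sh. Liptser, A. N. Shiryayev, *Theory of Martingales*, Kluwer, 1989.

[13] J. C. Mattingly, T. M. Suidan, *The small scales of the stochastic Navier–Stokes equations under rough forcing*, J. Stat. Phys. 118 (2005).

[14] M. D. Millionshchikov, *On the theory of homogeneous isotropic turbulence*, Dokl. Akad. Nauk SSSR 32 (1941).

[15] T. H. Nguyen, A. Shirikyan, *Viscosity estimation for 2D pipe flows I. Construction, consistency, asymptotic normality*, arXiv:2407.07369.

[16] G. Pasemann, W. Stannat, *Drift estimation for stochastic reaction-diffusion systems*, Electron. J. Stat. 14 (2020), 547–579.
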